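# Stable near-projections onto pointwise defined sets in Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

Over a non-atomic measure, the limiting normal cone to a pointwise defined set is known to be convexified. We ask whether such a set also has a substitute for the stable projection onto a convex set. We work in separable, non-atomic $L^p$-spaces of $\mathbb R^q$-valued functions, $1<p<\infty$. For each $\varepsilon>0$, every non-empty, closed, decomposable set admits a retraction which is $1/p$-Hölder on bounded sets and moves no point by more than $1+\varepsilon$ times its distance to the set. If the measure is finite and the pointwise set is a fixed compact Lipschitz neighborhood retract $K$, we determine the optimal modulus of continuity. It is Lipschitz exactly when $K$ is $\lfloor p-1\rfloor$-connected. For the complementarity set in $L^2$, the best Lipschitz constant is of order $\varepsilon^{-3/2}$.

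**Keywords:** complementarity set, decomposable set, Lebesgue spaces, Lipschitz retraction, near-best approximation

**MSC:** 49J53, 41A65, 46E30, 54C15

## 1 Introduction

Binary controls, unit vector fields, and complementarity conditions all lead to sets of the form

$$\mathbb K:=\{u\in L^p(\mathfrak m;\mathbb R^q)\mid u(\omega)\in K(\omega)\text{ f.a.a. }\omega\in\Omega\}$$

with closed, non-convex sets $K(\omega)$. Let $p\in(1,\infty)$, let $\mathfrak m$ be $\sigma$-finite and non-atomic, and let $L^p(\mathfrak m)$ be separable. For derivable $K(\omega)$, Mehlitz and Wachsmuth [2016] proved that the limiting normal cone to $\mathbb K$ is dense in the Clarke normal cone. Their formulas were refined in Mehlitz and Wachsmuth [2019] and Evgeniev and Minkov [2026].

Normals arise from nearest points, and nearest points in a convex subset of a Hilbert space depend on the data in a Lipschitz way. We therefore ask: *is the convexification of the normals to $\mathbb K$ accompanied by a stable way of projecting onto $\mathbb K$?*

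Exact nearest points are computed pointwise and, in general, jump. Hence, we consider $(1+\varepsilon)$-projections, that is, maps $R$ into $\mathbb K$ with $\|Ru-u\|\le(1+\varepsilon)\operatorname{dist}(u,\mathbb K)$. In Euclidean space, only convex sets have continuous $(1+\varepsilon)$-projections for all $\varepsilon>0$. In a separable Hilbert space, their existence forces the convex hull of the set into its weak sequential closure, see Lemma 2.1. This is the inclusion from which Mehlitz and Wachsmuth derive the convexification.

Continuous retractions onto decomposable sets are known from the selection theory of Fryszkowski [1983] and Bressan and Colombo [1988]. Those constructions give no modulus of continuity. We show that every non-empty set $\mathbb K$ has $(1+\varepsilon)$-projections which are $1/p$-Hölder on bounded sets.

Our main result concerns a finite measure and a fixed compact Lipschitz neighborhood retract $K$ with more than one point. If $k$ is the least integer for which $\pi_{k-1}(K)$ is non-trivial, then the best modulus of continuity is, up to constants,

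$$\mu(\delta):=\begin{cases}\delta&\text{if }p<k,\\ \delta\,\log^{1/p}(2+1/\delta)&\text{if }p=k,\\ \delta^{k/p}&\text{if }p>k.\end{cases}\tag{1}$$

It is attained by a $(1+\varepsilon)$-projection for every $\varepsilon>0$, and no retraction does better, even locally. For example, the unit vector fields form a Lipschitz retract of $L^2(\mathfrak m;\mathbb R^3)$, but not of $L^2(\mathfrak m;\mathbb R^2)$.

Section 2 fixes the notation and collects the tools from probability and topology. Section 3 contains the construction and the main result. In Section 4, we turn to the complementarity set in $L^2$ and show that the best Lipschitz constant is of order $\varepsilon^{-3/2}$, while a single atom rules out continuity for $1+\varepsilon<\sqrt2$.

## 2 Notation and preliminary results

### 2.1 Notation

**Basic notation.** We fix $p\in(1,\infty)$ and put $r:=\min\{p,2\}$ and $Q:=(0,1)^q$. The norms of $\mathbb R^n$ and $\ell^2$ are written $|\cdot|$, and $\mathbb B_\rho(x)$ is a closed Euclidean ball. For $t\in\mathbb R$, let $[t]:=\min\{1,\max\{0,t\}\}$. The positive constants $c$ and $C$ may change from line to line.

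**Near-projections.** Let $A$ be a non-empty, closed subset of a Banach space $X$. A map $R\colon X\to A$ is a *$\kappa$-projection* if $\|Rx-x\|\le\kappa\operatorname{dist}(x,A)$ for all $x\in X$. Such a map fixes $A$ and satisfies

$$\|Rx-Ry\|\le(1+\kappa)\|x-y\|+2\kappa\operatorname{dist}(x,A).\tag{2}$$

Every $L$-Lipschitz retraction onto $A$ is a $(1+L)$-projection.

**Connectivity.** A non-empty, compact set $K\subset\mathbb R^q$ is a *Lipschitz neighborhood retract* if there is a Lipschitz retraction $\Pi$ of a neighborhood of $K$ onto $K$. Compact smooth submanifolds and finite unions of polytopes are examples.

Two facts about such sets will be used. First, uniformly close maps into $K$ are homotopic in $K$, as one sees by applying $\Pi$ to the connecting segments. Second, continuous maps from spheres or cubes into $K$ are uniform limits of Lipschitz maps into $K$, and Lipschitz boundary values can be preserved. For this, approximate in $\mathbb R^q$ and compose with $\Pi$.

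A continuous map from a sphere in $\mathbb R^k$ into $K$ is *essential* if it has no continuous $K$-valued extension to the enclosed ball. Let $k(K)\in\mathbb N\cup\{\infty\}$ be the least $k$ for which an essential map exists. Thus, $k(K)=1$ means that $K$ is disconnected, and $p<k(K)$ means that $K$ is $\lfloor p-1\rfloor$-connected. We always use (1) with $k=k(K)$. The function $\mu$ is increasing, and $\mu(\delta)/\delta$ is non-increasing.

### 2.2 Preliminary results

**Near-projections and convexity.** The first lemma relates our question to convexification. Its fixed point argument is in the spirit of Klee [1961].

**Lemma 2.1.** *Let a closed subset $A$ of a separable Hilbert space admit a continuous $\kappa$-projection for every $\kappa>1$. Then every point of $\operatorname{conv}A$ is the weak limit of a sequence in $A$.*

*Proof.* We may assume that the point is $0=\sum_i\lambda_ia_i$, a convex combination of points $a_i\in A$. With $V:=\sum_i\lambda_i\|a_i\|^2$, we have $\operatorname{dist}(x,A)^2\le\|x\|^2+V$. A continuous $\sqrt{1+1/n}$-projection $R_n$ therefore satisfies

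$$\|R_nx\|^2-2\langle x,R_nx\rangle\le\|x\|^2/n+2V.$$

Let $T_n$ be orthogonal projections of finite rank which increase to the identity. On the range of $T_n$, the field $T_nR_nx+x/n$ points outward on large spheres. By Brouwer's theorem, it has a zero $x_n$. The above estimate gives $\|R_nx_n\|^2+\|x_n\|^2/n\le2V$. Hence, $R_nx_n$ is bounded and $T_nR_nx_n=-x_n/n\to0$, so that $R_nx_n\rightharpoonup0$. □

**A stable family of random vectors.** The next lemma uses the Gaussian rotation argument of Maurey and Pisier, see Pisier [1986], for $p\ge2$. For $p<2$, it uses exponential clocks, as in Buchbinder et al. [2013].

**Lemma 2.2.** *Let $g_1,g_2,\dots$ be independent and uniformly distributed on $Q$. For every non-negative unit vector $w\in\ell^r$, there is a random vector $\theta_w$ which is uniformly distributed on $Q$ and depends only on those $g_n$ with $w_n>0$, such that*

$$\big(\mathbb E|F(\theta_w)-F(\theta_{w'})|^\rho\big)^{1/\rho}\le C\,\|w-w'\|_{\ell^r}\,\|\nabla F\|_{L^\rho(Q)}$$

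*holds for all Lipschitz maps $F\colon Q\to\mathbb R^q$ and all $\rho\in[1,p]$. The constant depends only on $p$ and $q$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Componentwise, we define

$$\theta_w:=\Phi\Big(\sum_nw_n\Phi^{-1}(g_n)\Big)\quad\text{if }p\ge2,\qquad\theta_w:=\sup_{n:\,w_n>0}g_n^{1/w_n^p}\quad\text{if }p<2.$$

Both vectors are uniformly distributed. Normalized truncations of $w$ give almost surely convergent approximations of $\theta_w$, and $F$ can be mollified. Thus, we may assume that $w,w'$ have finite support and that $F$ is smooth.

Let $w(t)$ be the normalization of $(1-t)w+tw'$. The latter vector has norm at least $1/2$, so $\|\dot w\|_{\ell^r}\le4\|w-w'\|_{\ell^r}$. The path $\theta:=\theta_{w(t)}$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. We claim that

$$\mathbb E\big(|\dot\theta|^p\bigm|\theta\big)\le C\|\dot w\|_{\ell^r}^p\qquad\text{for each }t\in(0,1).$$

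Since the components are independent, it suffices to consider $q=1$.

For $p\ge2$, we have $\dot w\perp w$. The centered Gaussian $\sum_n\dot w_n\Phi^{-1}(g_n)$ is therefore independent of $\theta$, and the claim follows because $\Phi'$ is bounded.

For $p<2$, the variables $-w_n^{-p}\log g_n$ are independent and exponential with rates $w_n^p$. Hence, the maximizing index $\nu$ is almost surely unique, is independent of $\theta$, and equals $n$ with probability $w_n^p$. The claim follows from $\dot\theta=-p\,\theta\log\theta\cdot\dot w_\nu/w_\nu$.

Consequently, the $L^\rho$-norm of $\frac{\mathrm d}{\mathrm dt}F(\theta)$ is at most $C\|\dot w\|_{\ell^r}\|\nabla F\|_{L^\rho(Q)}$. Integration over $t$ finishes the proof. □

**Lemma 2.3.** *For a unit vector $z\in L^p(\mathfrak m;\ell^2)$, put*

$$w(z)_n:=\Big(\int_{\{z\neq0\}}|z|^{p-2}z_n^2\,\mathrm d\omega\Big)^{1/r}.$$

*Then $z\mapsto w(z)$ is a Lipschitz map into the unit sphere of $\ell^r$, with a constant depending only on $p$.*

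*Proof.* Clearly, $\sum_nw(z)_n^r=1$. For $p\ge2$, the number $w(z)_n$ is the $L^2$-norm of the $n$-th component of $Mz:=|z|^{p/2-1}z$. Pointwise, $|Mz-Mz'|\le\frac p2(|z|+|z'|)^{p/2-1}|z-z'|$, and Hölder's inequality gives the assertion.

For $p<2$, the number $w(z)_n$ is the $L^p$-norm of $(Mz)_n:=|z|^{1-2/p}|z_n|^{2/p}$. Up to signs, $M\colon\ell^2\to\ell^p$ is the homogeneous extension of the Mazur map. It is Lipschitz since $p<2$, see [Benyamini and Lindenstrauss, 2000, Theorem 9.1]. We apply this pointwise and integrate. □

**Singular retractions.** In the last two lemmas of this section, $K$ is a compact Lipschitz neighborhood retract and $k=k(K)$. Constants may depend on $K$. The first lemma adapts the projection method of Hardt and Lin [1987], in which a retraction with singularities is averaged over translations.

**Lemma 2.4.** *There are a Borel map $F\colon\mathbb R^q\times Q\to K$ and Lipschitz maps $F_\eta\colon\mathbb R^q\times Q\to\mathbb R^q$, $\eta\in(0,1/2]$, such that, with $L_\eta:=\mu(\eta)/\eta$,*

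$$\begin{aligned}|F(x,a)-x|&\le C\operatorname{dist}(x,K),&\|F(x,\cdot)-F_\eta(x,\cdot)\|_{L^p(Q)}&\le C\mu(\eta),\\ \|\nabla_aF_\eta(x,\cdot)\|_{L^p(Q)}&\le CL_\eta\operatorname{dist}(x,K),&\|F_\eta(x,\cdot)-F_\eta(x',\cdot)\|_{L^p(Q)}&\le CL_\eta|x-x'|.\end{aligned}$$

*Proof.* Write $d_K:=\operatorname{dist}(\cdot,K)$. After a dilation, $\Pi$ is defined on $\{d_K\le2+\sqrt q\}$. Let $W$ be the union of the closed unit lattice cubes which meet $\{d_K\le2\}$. Let $X$ be the union of $W$ and all lattice faces of dimension less than $k$.

We extend $\Pi|_W$ to a Lipschitz map $\varphi\colon X\to K$. Inside a large lattice cube $\Lambda\supset W$, we assign arbitrary values to the remaining vertices and extend face by face, in order of dimension. The definition of $k$ permits each of these finitely many steps. Outside $\Lambda$, we compose with the nearest point map onto $\Lambda$, which maps $X$ into $X$.

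If $k>q$, then $X=\mathbb R^q$, and $F(x,a):=F_\eta(x,a):=\varphi(x)$ has the required properties. So let $k\le q$.

Let $\zeta(y)$ be the $k$-th smallest of the numbers $\operatorname{dist}(y_i,\mathbb Z+\frac12)$. The function $\zeta$ is $1$-Lipschitz and periodic, and $\{\zeta\le t\}$ has volume at most $Ct^k$ in each unit cube. For $\zeta(y)>0$, put

$$\sigma_i(y):=\lfloor y_i\rfloor+\Big[\frac12+\frac{y_i-\lfloor y_i\rfloor-1/2}{2\zeta(y)}\Big].$$

The map $\sigma$ is continuous, with local Lipschitz constant at most $C/\zeta$. The point $\sigma(y)$ has at most $k-1$ non-integer coordinates and lies in a common lattice cube with $y$. With $\psi:=[d_K-1]$, the map

$$G(y):=\varphi\big((1-\psi(y))\,y+\psi(y)\,\sigma(y)\big)$$

is therefore defined on $\{\zeta>0\}$. On $\{d_K\le1\}$, we read this formula as $G=\Pi$. On the remaining null set, we let $G$ be a fixed point of $K$.

The map $G_\eta:=\big(1-[2-\zeta/\eta]\,[2d_K-1]\big)\,G$ is Lipschitz, and its local Lipschitz constant is at most $C/\max\{\zeta,\eta\}$. It equals $G$ on $\{\zeta\ge2\eta\}$, and both maps equal $\Pi$ on $\{d_K<1/2\}$. We set

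$$y(x,a):=x+[d_K(x)]\,a,\qquad F:=G\circ y,\qquad F_\eta:=G_\eta\circ y.$$

If $d_K(x)<c_0:=1/(2+2\sqrt q)$, then $d_K(y(x,a))<1/2$, and only the Lipschitz map $\Pi$ is involved. Otherwise, $|F(x,a)-x|\le d_K(x)+\operatorname{diam}K\le Cd_K(x)$. Moreover, $y(x,\cdot)$ is then uniformly distributed on a cube with side length between $c_0$ and $1$. The volume bound yields

$$\int_Q|F-F_\eta|^p\,\mathrm da\le C\eta^k\le C\mu(\eta)^p,\qquad\int_Q\max\{\zeta(y(x,a)),\eta\}^{-p}\,\mathrm da\le CL_\eta^p.$$

The last two assertions now follow from the chain rule and from integration along the segment from $x$ to $x'$. □

The matching lower bound combines mollification with the ball construction of Sandier [1998] and Jerrard [1999].

**Lemma 2.5.** *Let $k\le p$. Let $f\colon\mathbb R^k\to\mathbb R^q$ be Lipschitz, with $f(x)=f(x/|x|)\in K$ for $|x|\ge1$, and let $f$ be essential on the unit sphere. Then there are $c,h_0>0$ such that every measurable $U\colon\mathbb R^k\to K$ which equals $f$ outside $\mathbb B_1(0)$ satisfies*

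$$\int_{\mathbb B_3(0)}\int_{\mathbb B_{2h}(y)}|U(y)-U(y')|^p\,\mathrm dy'\,\mathrm dy\ge c\,h^k\mu(h)^p\qquad\text{for all }h\in(0,h_0).$$

*Proof.* Denote the left-hand side by $h^{2k}\mathcal E$. We have to show $\mathcal E\ge c$, and $\mathcal E\ge c\log(1/h)$ if $p=k$.

Let $U_h$ be a standard mollification of $U$ with radius $h$, and put

$$o(x):=h^{-2k}\iint_{\mathbb B_h(x)^2}|U(y)-U(y')|^p\,\mathrm dy'\,\mathrm dy.$$

Jensen's inequality and Fubini's theorem give

$$\operatorname{dist}(U_h(x),K)^p+h^p|\nabla U_h(x)|^p\le C\,o(x),\qquad\int_{\mathbb B_2(0)}o(x)\,\mathrm dx\le Ch^k\mathcal E.\tag{3}$$

Fix $\rho_0>0$ such that $\Pi$ is defined on the $\rho_0$-neighborhood of $K$, and let $Y:=\{\operatorname{dist}(U_h,K)\ge\rho_0\}$. For small $h$, we have $Y\subset\mathbb B_{1+h}(0)$. Moreover, $\Pi\circ U_h$ is close to $f$ on $\partial\mathbb B_2(0)$ and hence essential there. It follows that $Y\ne\varnothing$.

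Let $x_1,\dots,x_N$ be a maximal $2h$-separated subset of $Y$. By (3), $cN\le\sum_io(x_i)\le\mathcal E$. In particular, $\mathcal E\ge c$.

Now let $p=k$, so that $k\ge2$. We may assume $\mathcal E\le h^{-1/2}$. The interiors of the balls $\mathbb B_{2h}(x_i)$ cover $Y$, and their total radius is at most $Ch^{1/2}$. Whenever two balls meet, we replace them by a ball which contains both and whose radius is the sum of their radii. Once the family is disjoint, we let all radii grow according to $\dot\rho=\rho$, merging in the same way when balls touch. The total radius reaches $1/4$ at a time $T\ge\frac13\log(1/h)$ if $h$ is small. Until then, all balls lie in the interior of $\mathbb B_2(0)$, and their boundaries sweep out non-overlapping annuli.

At each time other than the finitely many merging times, $\Pi\circ U_h$ is essential on the boundary of some ball $B$. Otherwise, we could fill all balls and extend it from $\partial\mathbb B_2(0)$ to $\mathbb B_2(0)$. The oscillation of $U_h$ on $\partial B$ is then at least $c$. Morrey's inequality on this $(k-1)$-dimensional sphere of radius $\rho$ gives $\rho\int_{\partial B}|\nabla U_h|^k\ge c$. Integrating in time and using (3), we obtain

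$$cT\le\int_{\mathbb B_2(0)}|\nabla U_h|^k\,\mathrm dx\le C\mathcal E.\qquad\square$$

## 3 Near-projections onto decomposable sets in Lebesgue spaces

The following hypotheses are in force for the whole section.

**Assumption 3.1.** *The measure space $(\Omega,\Sigma,\mathfrak m)$ is complete, $\sigma$-finite, and non-atomic, with $\mathfrak m(\Omega)>0$, and $L^p(\mathfrak m)$ is separable. The map $K\colon\Omega\rightrightarrows\mathbb R^q$ is measurable with non-empty, closed images, and $\mathbb K\ne\varnothing$.*

These sets $\mathbb K$ are exactly the non-empty, closed, decomposable subsets of $L^p(\mathfrak m;\mathbb R^q)$, see Hiai and Umegaki [1977]. We write $\|\cdot\|$ for the $L^p$-norm, $d_\omega:=\operatorname{dist}(\cdot,K(\omega))$, and $d:=\operatorname{dist}(\cdot,\mathbb K)$. Nearest points in $K(\omega)$ can be selected measurably, see [Aubin and Frankowska, 2009, Section 8.2]. Hence, $d(u)$ is the $L^p$-norm of $\omega\mapsto d_\omega(u(\omega))$.

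Lemma 2.4 suggests the retraction $u\mapsto F(u,\theta)$ with a uniformly distributed function $\theta$ which is independent of $u$. No fixed $\theta$ is independent of every $u$, and some functions $u$ generate all of $\Sigma$. The next lemma overcomes this. It replaces $u$ by an approximation $S$ and produces an independent $\theta$, both in a Lipschitz way.

**Lemma 3.2.** *To each $u\in L^p(\mathfrak m;\mathbb R^q)$ and $s>0$, one can assign $S(u,s)\in L^p(\mathfrak m;\mathbb R^q)$ and a measurable map $\theta(u,s)\colon\Omega\to Q$ such that $\|S(u,s)-u\|\le Cs$ and the following holds.*

*Suppose that $\delta:=\|u-v\|+|s-t|\le cs$. Write $S,\theta$ for the values at $(u,s)$ and $S',\theta'$ for those at $(v,t)$. Then $\|S-S'\|\le C\delta$. Moreover, there is a $\sigma$-algebra $\mathcal G\subset\Sigma$ such that $S(u,\tilde s)$ and $S(v,\tilde t)$ are $\mathcal G$-measurable for all $\tilde s\ge s$ and $\tilde t\ge t$, and*

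$$\int_\Omega|H(\omega,\theta)|\,\mathrm d\omega=\int_\Omega|H(\omega,\theta')|\,\mathrm d\omega=\int_\Omega\int_Q|H(\omega,a)|\,\mathrm da\,\mathrm d\omega\tag{4}$$

*for all $\mathcal G\otimes\mathcal B(Q)$-measurable $H\colon\Omega\times Q\to\mathbb R^q$. If each $H(\omega,\cdot)$ is Lipschitz and $\rho\in[1,p]$, then*

$$\int_\Omega|H(\omega,\theta)-H(\omega,\theta')|^\rho\,\mathrm d\omega\le\Big(\frac{C\delta}s\Big)^\rho\int_\Omega\int_Q|\nabla_aH(\omega,a)|^\rho\,\mathrm da\,\mathrm d\omega.\tag{5}$$

*The constants depend only on $p$ and $q$.*

*Proof.* We partition $\Omega$ into countably many sets $\Omega_i$ of finite, positive measure. All separable, non-atomic probability algebras are isomorphic, see [Halmos, 1950, Section 41]. Thus, there are maps $g_n\colon\Omega\to Q$ which, on each $\Omega_i$ with its normalized measure, are independent, uniformly distributed, and generate $\Sigma$ up to null sets.

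Let $\mathcal F_n$, $n\ge0$, be generated by the sets $\Omega_i$ and by $g_1,\dots,g_n$, and let $E_n$ be the conditional expectation. Put $\Delta_1:=E_1$, $\Delta_n:=E_n-E_{n-1}$ for $n\ge2$, and

$$\tau_n(u):=\Big\|\Big(\sum_{j\ge n}|\Delta_ju|^2\Big)^{1/2}\Big\|.$$

The square function inequality of Burkholder [1966], applied on each $\Omega_i$, states that $\tau_1$ is equivalent to $\|\cdot\|$. Hence, the seminorms $\tau_n$ decrease pointwise to zero, and real coefficients $\alpha_n$ satisfy

$$\Big\|\sum_{n\ge N}\alpha_n\Delta_nu\Big\|\le C\sup_n|\alpha_n|\;\tau_N(u).\tag{6}$$

Set $x_n:=\tau_n(u)/s$ and $x_n':=\tau_n(v)/t$. If $c$ is small, then $t\ge s/2$ and

$$\min\{x_n,x_n'\}\le4\quad\Longrightarrow\quad|x_n-x_n'|\le C\delta/s\le1.\tag{7}$$

First, we define the approximation as the finite sum

$$S(u,s):=\sum_n[x_n-3]\,\Delta_nu.$$

Only indices with $x_n<4$ contribute to $u-S$, so (6) gives $\|S-u\|\le Cs$. Furthermore,

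$$S-S'=\sum_n[x_n'-3]\,\Delta_n(u-v)+\sum_n\big([x_n-3]-[x_n'-3]\big)\Delta_nu.$$

By (7), the coefficients in the second sum are bounded by $C\delta/s$ and vanish unless $x_n\le5$. Thus, (6) yields $\|S-S'\|\le C\delta$.

Next, we construct $\theta$. Fix a unit vector $e\in L^p(\mathfrak m)$ and define $z\in L^p(\mathfrak m;\ell^2)$ by

$$z_1:=[2-x_1]\,e,\qquad z_n:=[2-x_n]\,\frac{|\Delta_{n-1}u|}{\max\{s,\tau_{n-1}(u)\}}\quad(n\ge2).$$

Let $N$ be the first index with $x_N\le1$. If $N=1$, then $z_1=e$. Otherwise, $z_n\ge|\Delta_{n-1}u|/\tau_{N-1}(u)$ for all $n\ge N$. In both cases, $\|z\|\ge1$. Using Lemmas 2.2 and 2.3, we set

$$\theta(u,s):=\theta_w,\qquad w:=w(z/\|z\|).$$

Let $z'$ and $w'$ belong to $(v,t)$. We claim that $\|z-z'\|\le C\delta/s$. Let $M$ be the first index with $\min\{x_M,x_M'\}<2$. Then $z_n=z_n'=0$ for $n<M$, and $x_n,x_n'\le3$ for $n\ge M$.

For $n>M$, the coefficients of $|\Delta_{n-1}u|$ in $z_n$ and of $|\Delta_{n-1}v|$ in $z_n'$ are at most $2/s$. By (7), they differ by at most $C\delta/s^2$. These components together contribute at most

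$$C\delta s^{-2}\tau_M(u)+2s^{-1}\tau_M(u-v)\le C\delta/s.$$

For $n=M\ge2$, the fraction in the definition of $z_M$ has norm at most one. Its numerator and denominator change by at most $C\delta$, and both denominators are at least $s/2$. Together with (7), this gives $\|z_M-z_M'\|\le C\delta/s$. For $M=1$, (7) alone suffices. The claim follows, and Lemma 2.3 gives $\|w-w'\|_{\ell^r}\le C\delta/s$.

Finally, take $\mathcal G:=\mathcal F_{M-1}$. The functions $S(u,\tilde s)$ and $S(v,\tilde t)$ involve only indices $n<M$, so they are $\mathcal G$-measurable. The pair $(\theta,\theta')$ depends only on the $g_n$ with $n\ge M$, so it is independent of $\mathcal G$ on each $\Omega_i$. Fubini's theorem and Lemma 2.2 give (4) and (5). □

**Corollary 3.3.** *Let $F\colon\mathbb R^q\times Q\to\mathbb R^q$ be continuous, and Lipschitz in $a$ for each $x$. Suppose that*

$$\|F(x,\cdot)-F(x',\cdot)\|_{L^p(Q)}\le L|x-x'|,\qquad\|\nabla_aF(x,\cdot)\|_{L^p(Q)}\le h(x)$$

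*with a continuous function $h$. Then, in the situation of Lemma 3.2,*

$$\|F(S,\theta)-F(S',\theta')\|\le C\delta\,\big(L+\|h(S)\|/s\big).$$

*Proof.* Apply (5) to $F(S,\theta)-F(S,\theta')$ and (4) to $|F(S,\theta')-F(S',\theta')|^p$. □

To handle sets $K(\omega)$ which vary with $\omega$, we need two stable substitutes for the characteristic function of a superlevel set.

**Lemma 3.4.** *For $\eta\in[0,1/10]$, there is a map $B_\eta\colon L^p(\mathfrak m)\to L^p(\mathfrak m)$ such that $0\le B_\eta f\le1$, $B_\eta f=0$ a.e. on $\{f\le0\}$, and $B_\eta f=1$ a.e. on $\{f\ge1\}$. Moreover, the following holds with constants depending only on $p$.*

1. *For $\eta>0$, the map $B_\eta$ is $C\eta^{-2}$-Lipschitz and $\mathfrak m(\{0<B_\eta f<1\})\le C\eta\|f\|^p$.*
2. *Each $B_0f$ is a characteristic function, and $\|B_0f-B_0f'\|^p\le C(\|f\|+\|f'\|)^{p-1}\|f-f'\|$.*

*Proof.* We use Lemma 3.2 with $q=1$ and put $B_\eta0:=0$. Let $f\ne0$.

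For $\eta>0$, take $S$ and $\theta$ at $(f,\eta\|f\|)$ and define

$$F(x,a):=\Big[\frac{x-2/5-a/10}\eta\Big],\qquad B_\eta f:=\max\big\{[5f-4],\min\{F(S,\theta),[5f]\}\big\}.$$

The values on $\{f\le0\}$ and $\{f\ge1\}$ are as required. Wherever $|S-f|\le1/5$ and $F(S,\theta)\in\{0,1\}$, we have $B_\eta f=F(S,\theta)$. By (4) and Chebyshev's inequality,

$$\mathfrak m(\{0<B_\eta f<1\})\le5^p\|S-f\|^p+10\eta\,\mathfrak m(\{S>2/5\})\le C\eta\|f\|^p.$$

If $2\|f-f'\|\le c\eta\|f\|$, the Lipschitz estimate follows from Corollary 3.3 with $L=1/\eta$ and $h(x)=C|x|/\eta$. Otherwise, it follows from $0\le B_\eta f\le5|f|$.

For $\eta=0$, we use a sequence of approximations and thresholds with hysteresis. For $j\ge1$, take $S_j$ and $\theta_j$ at $(f,s_j)$ with $s_j:=2^{-j}\|f\|$. Put $S_0:=0$, $t_0:=0$, and

$$\gamma_j:=\frac1{20j^2},\qquad t_j:=2\sum_{i<j}\gamma_i+\gamma_j(1+\theta_j).$$

Then $t_{j-1}+\gamma_j\le t_j\le1/4$. Starting from $\beta_0:=0$, we define

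$$\beta_j:=\begin{cases}1&\text{if }S_j>1/2+t_j,\\0&\text{if }S_j<1/2-t_j,\\\beta_{j-1}&\text{otherwise.}\end{cases}$$

If $\beta_{j-1}=0$, then $S_{j-1}\le1/2+t_{j-1}$, and the symmetric statement holds if $\beta_{j-1}=1$. Hence, $\beta_j\ne\beta_{j-1}$ is possible only on

$$A_j:=\{|S_j-S_{j-1}|\ge\gamma_j\},\qquad\text{and}\qquad\mathfrak m(A_j)\le C(s_j/\gamma_j)^p.$$

These measures sum to at most $C\|f\|^p$. Thus, $B_0f:=\lim_j\beta_j$ exists a.e. and $\|B_0f\|\le C\|f\|$. Since $\sum_j\|S_j-f\|<\infty$, we have $S_j\to f$ a.e. This gives the required values on $\{f\le0\}$ and $\{f\ge1\}$.

It remains to compare $f$ and $f'$ with $0<\|f'\|\le\|f\|$. Put $\delta:=\|f-f'\|$. The set $\{B_0f\ne B_0f'\}$ is covered by the sets

$$N_j:=\{\beta_{j-1}=\beta_{j-1}',\ \beta_j\ne\beta_j'\}\subset\tilde A_j:=A_j\cup A_j'.$$

We claim that $\mathfrak m(N_j)\le C\gamma_j^{-p}s_j^{p-1}\delta$. If $2\delta>cs_j$, this follows from the bound on $\mathfrak m(\tilde A_j)$.

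Otherwise, Lemma 3.2 applies to $(f,s_j)$ and $(f',s_j')$, and $\tilde A_j\in\mathcal G$. Let $F_j(S_j,\theta_j)$ take the values $1,-1,0$ in the three cases which define $\beta_j$. Each function $F_j(x,\cdot)$ has at most one jump, of height one, and

$$\int_0^1|F_j(x,a)-F_j(x',a)|\,\mathrm da\le|x-x'|/\gamma_j.$$

Approximating the jump by linear ramps and using Fatou's lemma, we may apply (5) with $\rho=1$ to $\chi_{\tilde A_j}F_j(S_j,\cdot)$. Together with (4) and Hölder's inequality, this yields

$$\begin{aligned}\mathfrak m(N_j)&\le\int_{\tilde A_j}|F_j(S_j,\theta_j)-F_j(S_j',\theta_j')|\,\mathrm d\omega\\&\le\frac{C\delta}{s_j}\,\mathfrak m(\tilde A_j)+\frac1{\gamma_j}\,\mathfrak m(\tilde A_j)^{1-1/p}\|S_j-S_j'\|\le C\gamma_j^{-p}s_j^{p-1}\delta.\end{aligned}$$

Since $p>1$, the sum over $j$ is at most $C\|f\|^{p-1}\delta$. □

We can now treat arbitrary closed, decomposable sets.

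**Theorem 3.5.** *For every $\varepsilon\in(0,1]$, there are maps $P,R\colon L^p(\mathfrak m;\mathbb R^q)\to L^p(\mathfrak m;\mathbb R^q)$ with*

$$\max\{|Pu-u|,|Ru-u|\}(\omega)\le(1+\varepsilon)\,d_\omega(u(\omega))\qquad\text{f.a.a. }\omega\in\Omega\tag{8}$$

*and the following properties, where $C_\varepsilon$ depends only on $p$, $q$, and $\varepsilon$.*

1. *The map $P$ is $C_\varepsilon$-Lipschitz and satisfies $d(Pu)\le\varepsilon\,d(u)$.*
2. *The map $R$ takes values in $\mathbb K$, so it is a $(1+\varepsilon)$-projection, and*
$$\|Ru-Rv\|\le C_\varepsilon\Big(\|u-v\|+\big(d(u)+d(v)\big)^{1-1/p}\|u-v\|^{1/p}\Big).$$

*Proof.* Put $h:=\varepsilon/(8\sqrt q)$. Let $(\rho_i,y_i)$, $i\in\mathbb N$, enumerate the pairs with $\rho_i\in2^{\mathbb Z}$ and $y_i\in h\rho_i\mathbb Z^q$. Choose $C_\varepsilon/\rho_i$-Lipschitz functions $\varphi_i\colon\mathbb R^q\times\mathbb R\to[0,1]$ such that

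- $\varphi_i(x,t)=1$ if $|x-y_i|_\infty\le h\rho_i$ and $\rho_i\le t\le2\rho_i$,
- $\varphi_i(x,t)=0$ unless $|x-y_i|_\infty<2h\rho_i$ and $\rho_i/2<t<4\rho_i$.

For $t>0$, at least one of the numbers $\varphi_i(x,t)$ equals one, and at most $3\cdot4^q$ of them are non-zero. Let $k_i(\omega)$ be a measurable nearest point to $y_i$ in $K(\omega)$. If $\varphi_i(x,d_\omega(x))>0$, then

$$|k_i(\omega)-x|\le d_\omega(x)+2|x-y_i|\le(1+\varepsilon)\,d_\omega(x).\tag{9}$$

We equip $\Omega\times\mathbb N$ with the measure $\tilde{\mathfrak m}$ which equals $\rho_i^p\,\mathfrak m$ on the $i$-th copy of $\Omega$. This space again satisfies our hypotheses. The functions $f_u(\omega,i):=\varphi_i(u(\omega),d_\omega(u(\omega)))$ obey

$$\|f_u\|_{L^p(\tilde{\mathfrak m})}\le C\,d(u),\qquad\|f_u-f_v\|_{L^p(\tilde{\mathfrak m})}\le C_\varepsilon\|u-v\|.\tag{10}$$

Apply Lemma 3.4 on this space and set

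$$b_i:=(B_\eta f_u)(\cdot,i),\qquad\lambda_i:=b_i\prod_{j<i}(1-b_j),\qquad P_\eta u:=u+\sum_i\lambda_i\,(k_i-u).$$

Where $d_\omega(u)=0$, all $\lambda_i$ vanish. Elsewhere, some $b_i$ equals one, so the $\lambda_i$ sum to one. Since $b_i>0$ implies $f_u(\cdot,i)>0$, estimate (9) gives (8) for $P_\eta$.

If all $b_i(\omega)$ belong to $\{0,1\}$, then $P_\eta u(\omega)\in K(\omega)$. In particular, $P_0u\in\mathbb K$. If $0<b_i(\omega)<1$ for some $i$, then $d_\omega(P_\eta u)\le3d_\omega(u)\le12\rho_i$. Therefore,

$$d(P_\eta u)^p\le12^p\,\tilde{\mathfrak m}(\{0<B_\eta f_u<1\})\le C\eta\,d(u)^p.\tag{11}$$

Next, we compare $P_\eta u$ and $P_\eta v$ at a point $\omega$, using primes for the quantities which belong to $v$. If $|u-v|\ge d_\omega(u)/2$, then (8) gives $|P_\eta u-P_\eta v|\le C|u-v|$. Otherwise, both families of weights sum to one, and

$$P_\eta u-P_\eta v=\sum_i(\lambda_i-\lambda_i')(k_i-u).$$

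There are at most $6\cdot4^q$ indices with $b_i+b_i'>0$. For each of them, $\rho_i$ is comparable to $d_\omega(u)$ and $|k_i-u|\le Cd_\omega(u)$. Hence, $|P_\eta u-P_\eta v|^p\le C\sum_i\rho_i^p|b_i-b_i'|^p$. Integrating over both cases, we find

$$\|P_\eta u-P_\eta v\|\le C\|u-v\|+C\|B_\eta f_u-B_\eta f_v\|_{L^p(\tilde{\mathfrak m})}.$$

By Lemma 3.4, (10), and (11), we may take $R:=P_0$ and $P:=P_\eta$ with sufficiently small $\eta>0$. □

The map $P$ shows that near-optimality costs only a constant factor in the modulus of continuity.

**Corollary 3.6.** *If $R_0$ is a $\kappa$-projection onto $\mathbb K$, then $R_0\circ P$ is a $(1+\varepsilon+\kappa\varepsilon)$-projection. In particular, if $\mathbb K$ is a Lipschitz retract, then it has a Lipschitz $(1+\varepsilon)$-projection for every $\varepsilon>0$.*

*Proof.* We have $\|R_0Pu-u\|\le\kappa\,d(Pu)+\|Pu-u\|\le(\kappa\varepsilon+1+\varepsilon)\,d(u)$. □

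This brings us to the main result.

**Theorem 3.7.** *Let $\mathfrak m(\Omega)<\infty$, and let $K(\omega)\equiv K$ be a compact Lipschitz neighborhood retract with more than one point. Let $\mu$ be given by (1) with $k=k(K)$.*

1. *For every $\varepsilon>0$, there are a $(1+\varepsilon)$-projection $R$ onto $\mathbb K$ and a constant $C$ such that $\|Ru-Rv\|\le C\mu(\|u-v\|)$ for all $u\ne v$.*
2. *Let $V$ be a neighborhood of a point $\bar u\in\mathbb K$, and let $R\colon V\to\mathbb K$ fix every point of $V\cap\mathbb K$. Then there is $c>0$ such that, for all small $\delta>0$,*
$$\varpi(\delta):=\sup\{\|Ru-Rv\|\mid u,v\in V,\ \|u-v\|\le\delta\}\ge c\,\mu(\delta).$$

*In particular, $\mathbb K$ is a Lipschitz retract of $L^p(\mathfrak m;\mathbb R^q)$ if and only if $K$ is $\lfloor p-1\rfloor$-connected.*

*Proof.* For the first assertion, Corollary 3.6 reduces the task to finding a $\kappa$-projection with modulus $C\mu$ for some $\kappa$. Take $F$ and $F_\eta$ from Lemma 2.4. For $u\in\mathbb K$, put $R_0u:=u$. For $u\notin\mathbb K$, take $S$ and $\theta$ at $(u,d(u))$ and put

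$$R_0u:=F(S,\theta)\in\mathbb K.$$

Since $\|S-u\|\le Cd(u)$, we have $d(S)\le Cd(u)$ and hence $\|R_0u-u\|\le Cd(u)$.

Let $\delta:=\|u-v\|>0$. As $\mathbb K$ is bounded, we may assume $\delta\le1/2$. If $2\delta>c\,d(u)$, then (2) gives the bound $C\delta\le C\mu(\delta)$. Otherwise, Lemma 3.2 applies to $(u,d(u))$ and $(v,d(v))$. We replace $F$ by $F_\eta$ with $\eta:=\delta$. By (4), this changes each of $R_0u$ and $R_0v$ by at most $C\mathfrak m(\Omega)^{1/p}\mu(\delta)$. Corollary 3.3 gives

$$\|F_\delta(S,\theta)-F_\delta(S',\theta')\|\le C\delta L_\delta\big(1+d(S)/d(u)\big)\le C\mu(\delta).$$

This proves the first assertion.

For the second assertion, let first $p<k$. Changing $\bar u$ on small sets produces points of $\mathbb K$ at every sufficiently small distance from $\bar u$. Hence, $\varpi(\delta)\ge\delta$ for small $\delta$.

Now let $k\le p$. We may assume $\varpi(\delta)\to0$ as $\delta\searrow0$. By the definition of $k$, there is a map $f$ as in Lemma 2.5. For a set $E\in\Sigma$ of sufficiently small positive measure, the functions

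$$u_y:=\chi_Ef(y)+(1-\chi_E)\bar u,\qquad y\in\mathbb R^k,$$

belong to $V$ and satisfy $\|u_y-u_{y'}\|\le|y-y'|$. The continuous map $y\mapsto Ru_y$ has a jointly measurable representative $U(y,\omega)$ with values in $K$. For $|y|\ge1$, we have $u_y\in\mathbb K$, so we may take $U(y,\omega)=f(y)$ for these $y$ and all $\omega\in E$. We apply Lemma 2.5 to $U(\cdot,\omega)$ and integrate over $E$. This gives

$$c\,\mathfrak m(E)\,h^k\mu(h)^p\le Ch^k\varpi(2h)^p$$

for all small $h$. Since $\mu(2h)\le2\mu(h)$, the assertion follows. □

Disconnected sets $K$ have $k=1$, so the exponent $1/p$ in Theorem 3.5 cannot be improved in general. The unit sphere of $\mathbb R^q$ has $k=q$, and the unit vector fields form a Lipschitz retract precisely for $p<q$. This may be compared with the theorem of Benyamini and Sternfeld [1983] that the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of the ball. Their result concerns a single norm constraint, whereas ours imposes one at almost every point.

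The condition of $\lfloor p-1\rfloor$-connectedness is the one found by Hardt and Lin [1987] for Sobolev extensions. Random maps into a subset are also the basic tool in the Lipschitz extension theory of Lee and Naor [2005]. In both works, the random parameter lives on an auxiliary probability space. Lemma 3.2 places it inside $\Omega$ itself, which is what a retraction onto $\mathbb K$ requires. For the related length structure of such sets, see Sérieys [2026].

**Remark 3.8.** The normal cones at a point do not detect the distinction in Theorem 3.7. Let $p=2$, let $K$ be a circle, let $K'\subset K$ be a closed half circle, and let $\bar u$ be constant and equal to the midpoint of $K'$. By [Mehlitz and Wachsmuth, 2016, Section 3], the associated sets have the same Bouligand tangent cone and the same Fréchet, limiting, and Clarke normal cones at $\bar u$. Yet $\mathbb K'$ has Lipschitz near-projections, while no neighborhood of $\bar u$ admits a Lipschitz retraction into $\mathbb K$.

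## 4 The complementarity set in Lebesgue spaces

Let $p=2$ and consider

$$\mathbb C:=\{(u,\xi)\in L^2(\mathfrak m;\mathbb R^q)^2\mid0\le u(\omega)\perp\xi(\omega)\le0\text{ f.a.a. }\omega\in\Omega\}$$

with the Hilbert norm of the product. For this set, convexification makes M-stationarity coincide with weak stationarity, see [Mehlitz and Wachsmuth, 2016, Theorem 4.5]. For projections, non-atomicity turns out to be an advantage.

Replacing $\Omega$ by $\Omega\times\{1,\dots,q\}$ and changing coordinates orthogonally, we identify $\mathbb C$ with the subset of $L^2(\mathfrak m;\mathbb R^2)$ defined by

$$\Xi:=\{(x,y)\mid y=|x|\}=\iota(\mathbb R),\qquad\iota(t):=\tfrac12(t,|t|).$$

For $|x|\le1$, the distance from $(x,1)$ to $\Xi$ is $(1-|x|)/\sqrt2$.

**Proposition 4.1.** *If the $\sigma$-finite measure $\mathfrak m$ has an atom, then there is no continuous $\kappa$-projection onto $\mathbb C$ with $\kappa<\sqrt2$.*

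*Proof.* Let $E$ be an atom, and put $u_x:=(x,1)\chi_E$ for $|x|\le1$. If $R$ is a continuous $\kappa$-projection, the value of $Ru_x$ on $E$ describes a path in $\Xi$ from $(-1,1)$ to $(1,1)$. This path passes through the origin at some $x$. There, $\|Ru_x-u_x\|^2\ge\mathfrak m(E)\ge2\,d(u_x)^2$. □

**Theorem 4.2.** *Let the measure space satisfy Assumption 3.1. Let $L(\varepsilon)$ be the infimum of the Lipschitz constants of all $(1+\varepsilon)$-projections onto $\mathbb C$. There are absolute constants $c,C>0$ such that*

$$c\,\varepsilon^{-3/2}\le L(\varepsilon)\le C\,\varepsilon^{-3/2}\qquad\text{for all }\varepsilon\in(0,1].$$

*Proof.* We begin with the upper bound and assume $\varepsilon\le1/4$. The nearest points to $z=(x,y)$ on the two rays of $\Xi$ are $\iota(t_\pm)$, where $t_+:=\max\{x+y,0\}$ and $t_-:=\min\{x-y,0\}$. We switch between them in a thin, randomly placed wedge. For $a\in(0,1)$, the first coordinate of a point of $Q$, put

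$$F(z,a):=\iota\big(\lambda t_++(1-\lambda)t_-\big),\qquad\lambda:=\Big[\frac{x/y-\varepsilon a}{\varepsilon^2}\Big]\quad\text{if }y>0.$$

For $y\le0$, let $\lambda:=1$ if $x>0$ and $\lambda:=0$ otherwise. The map $F$ is continuous. Outside $\Gamma:=\{0\le x\le2\varepsilon y\}$, it is a nearest point map and is locally $1$-Lipschitz.

In $\Gamma\setminus\{0\}$, the distance to $\Xi$ is comparable to $y$, we have $|t_\pm|\le Cy$, and both points $\iota(t_\pm)$ lie within $(1+C\varepsilon)\operatorname{dist}(z,\Xi)$ of $z$. For fixed $z$, the transition $\varepsilon a\le x/y\le\varepsilon a+\varepsilon^2$ occurs on a set of parameters $a$ of measure at most $\varepsilon$. On this set, $|F-z|\le Cy$, $|\partial_aF|\le Cy/\varepsilon$, and the local Lipschitz constant in $z$ is at most $C\varepsilon^{-2}$. Consequently,

$$\begin{aligned}\|F(z,\cdot)-z\|_{L^2(Q)}&\le(1+C\varepsilon)\operatorname{dist}(z,\Xi),\\\|\partial_aF(z,\cdot)\|_{L^2(Q)}&\le C\varepsilon^{-1/2}\operatorname{dist}(z,\Xi),\\\|F(z,\cdot)-F(z',\cdot)\|_{L^2(Q)}&\le C\varepsilon^{-3/2}|z-z'|.\end{aligned}$$

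For $u\notin\mathbb C$, take $S$ and $\theta$ at $(u,\varepsilon d(u))$ and put $Ru:=F(S,\theta)$. On $\mathbb C$, let $R$ be the identity. By (4),

$$\|Ru-u\|\le\|S-u\|+(1+C\varepsilon)\,d(S)\le(1+C\varepsilon)\,d(u).$$

If $2\|u-v\|\le c\varepsilon d(u)$, Corollary 3.3 gives $\|Ru-Rv\|\le C\varepsilon^{-3/2}\|u-v\|$. Otherwise, (2) gives the better constant $C/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the upper bound.

For the lower bound, we may assume $\varepsilon\le1/160$, since $L(\varepsilon)\ge1$. Let $R$ be an $L$-Lipschitz $(1+\varepsilon)$-projection. Fix $E\in\Sigma$ with $0<\mathfrak m(E)<\infty$, and let $\mathbb E$ denote the mean over $E$. For $u_x:=(x,1)\chi_E$, write $Ru_x=\iota(t_x)$ on $E$. The curve $x\mapsto t_x$ is $2L$-Lipschitz in the mean square norm.

With $W(t):=\frac12(|t|-1)^2$, we have

$$|\iota(t)-(x,1)|^2=W(t)-xt+x^2+\tfrac12.$$

Since $R$ is a $(1+\varepsilon)$-projection, it follows that

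$$\mathbb EW(t_x)+|x|-x\,\mathbb Et_x\le2\varepsilon\qquad\text{for }|x|\le1.\tag{12}$$

Moreover, $|x|-xt\ge|x|(1-|t|)\ge-\frac12W(t)-x^2$. Thus, (12) implies

$$\mathbb EW(t_x)\le5\varepsilon\quad\text{for }|x|\le8\varepsilon,\qquad\mathbb Et_{8\varepsilon}\ge\tfrac34,\qquad\mathbb Et_{-8\varepsilon}\le-\tfrac34.$$

Let $\Psi(t):=\int_0^t[1-|s|]\,\mathrm ds$. Then $|\Psi'|\le\sqrt{2W}$ and $|\Psi(t)-t/2|\le\frac12\sqrt{2W(t)}$. The second inequality shows that $\mathbb E\Psi(t_x)$ increases by at least $\frac34-\sqrt{10\varepsilon}\ge\frac12$ as $x$ runs from $-8\varepsilon$ to $8\varepsilon$. By the first inequality and the Cauchy–Schwarz inequality, its derivative on this interval is at most $2L\sqrt{10\varepsilon}$ almost everywhere. Therefore,

$$\tfrac12\le16\varepsilon\cdot2L\sqrt{10\varepsilon},$$

which is the lower bound. □

**Remark 4.3.** Lipschitz continuity in Theorem 4.2 depends on measuring near-optimality in norm. Suppose that a map $R$ into $\mathbb C$ satisfies the pointwise estimate (8) with $1+\varepsilon<\sqrt2$. In the notation of the last proof, $|t_x|\ge c>0$ a.e. on $E$ for $|x|\le1$, and $t_{\pm1}=\pm1$. If we divide $[-1,1]$ into $N$ equal steps, then in one of them $t_x$ changes sign on at least a fraction $1/N$ of $E$. Hence, $R$ is not Hölder continuous on bounded sets with any exponent above $1/2$, and Theorem 3.5 is sharp for $\mathbb C$. This parallels the behavior of the normal cones: the strong limiting normal cone is pointwise and retains the non-convexity of $\Xi$, while the limiting normal cone averages it out.
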